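# Coordinated Exploration Epochs: Near-Linear Speedup in Unknown Reversible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose coordination rules for the exploration epoch of $k$ reinforcement learning agents that start from one state of an unknown environment in which every move can be undone. Even with a known model, sampling each of the $m$ state-action pairs $U$ times takes at least $\max\{Um/k,D\}$ steps, where $D$ is the distance to the farthest state. We show that, for deterministic moves or moves with bounded slip, an unknown model costs only a polylogarithmic factor more. On trees, a deterministic rule attains the factor $O(\log^4 k)$. This improves the $O(\sqrt k)$ competitive ratio for collective tree exploration and is optimal up to the exponent. On arbitrary graphs, a randomized rule attains a factor polylogarithmic in $Um$ for every team size.

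## I. Introduction

Teams of robots are used for search, inspection, and environmental monitoring in places for which no model is available. Model-based reinforcement learning (RL) describes such a place as a Markov decision process (MDP) and estimates its rewards and transition probabilities from data. To obtain a policy that is reliable in every state, the agents must try every action in every state, and they must find those states first.

Deterministic Sequencing of Exploration and Exploitation (DSEE), developed for bandits in [1] and for MDPs by Gupta and Srivastava [2], confines this work to announced exploration epochs. The analysis in [2] concerns one agent that picks actions uniformly until every state-action pair has met a quota. That paper also suggests, without analysis, that prearranged epochs would let several agents divide the state space among themselves. Some coordination is needed: $k$ independent random walkers cover a cycle only $\Theta(\log k)$ times faster than one [3]. We ask whether a coordinated team can finish the epoch almost as fast as if it had been given the map.

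Sample collection bounds for general MDPs pay the diameter for each sample [4], and cooperative bounds such as [5] count episodes separated by resets. For deterministic and reversible moves, our question contains the collective exploration problem of Fraigniaud, Gąsieniec, Kowalski, and Pelc [6]. Performance there is measured by the competitive ratio, i.e., the exploration time divided by the optimal time with a map. On trees, [6] obtained the ratio $O(k/\log k)$, and every deterministic algorithm has ratio $\Omega(\log k/\log\log k)$ [7]. The upper bound was first improved in [8], and the best one we know of is $O(\sqrt k)$ [9]. If dependence on the tree is allowed, $2^{O(\sqrt{\log D\log\log k})}\log k\log(km)$ is attainable [10]. For asynchronous agents, the lower bound is $\Omega(\log^2k)$ [11].

Less is known when the graph has cycles. A team of $D|\mathcal S|^{1+\varepsilon}$ agents can explore $|\mathcal S|$ vertices in $O(D)$ steps [12], and grids with rectangular obstacles admit a polylogarithmic ratio [13]. We know of no subpolynomial ratio that covers all graphs and all team sizes.

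For trees, we follow [9] in steering agents toward targets that move when a convex potential drops sufficiently. We use an entropic potential, as in work on metrical task systems [14] and layered graph traversal [15]. The main new step shows that a locally stable placement of targets cannot crowd a leaf much more than the exact fractional minimizer does.

For general graphs, we recurse over distance scales, as in [10], but lose only a factor $1+o(1)$ per scale, in the spirit of [16]. Agents choose where to work by lazy exponential weights [17]. We control the dependence among them by a union bound over completion orders, an idea from [18], which we apply at each scale separately.

This work makes two contributions: (i) a deterministic algorithm with competitive ratio $O(\log^4k)$ on trees, and (ii) an algorithm with polylogarithmic ratio on every graph and for every team size. Both handle sampling quotas and random slip, and so can serve as the exploration epoch of DSEE.

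Section II states the problem, and Section III presents the algorithms. Section IV analyzes them, and Section V concludes.

## II. Background and Problem Formulation

Consider $k$ agents that act simultaneously, with independent transitions, in a finite MDP. The MDP has state space $\mathcal S$ with $|\mathcal S|\ge2$, action sets $\mathcal A(s)$, and $m=\sum_s|\mathcal A(s)|$ state-action pairs. All agents start in $s_0$, may share a state, and report to a coordinator after every step. Rewards are recorded but play no part in steering. We make the following assumptions.

- **(A1)** There is an unknown connected undirected graph $G$ on $\mathcal S$ whose edges at $s$ are the actions in $\mathcal A(s)$. An agent sees its state and its available actions, but not where untried edges lead.
- **(A2)** In each step, an agent either stays or crosses one edge, in which case it observes the state-action pairs at both ends of that edge. The probability of crossing the chosen edge exceeds the total probability of crossing the other edges by at least $p>0$.

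Mazes and road networks with unknown slip probabilities are examples. The case $p=1$ is the model of collective graph exploration. Let $D$ be the largest distance from $s_0$ in $G$.

**Definition 1 (*Exploration time*).** For an integer quota $U\ge1$, the exploration time $\mathbf T$ is the number of steps until every state-action pair has been chosen at least $U$ times.

A step yields $k$ samples and moves each agent by at most one edge. Hence, even when the MDP is known,

$$\mathbf T\ge\max\{Um/k,\;D\}.\tag{1}$$

Without reversibility, (1) can be far from attainable. On a chain in which one action of every state resets the agent to $s_0$, trying all these actions takes $\Omega(D^2)$ moves.

We separate the decision of where agents should go from the question of when they arrive. The following game does so, in the manner of the asynchronous formulations of [8], [9].

**Definition 2 (*Target game*).** Let $\Gamma$ be an unknown connected graph with $N\ge2$ vertices, and let $\Delta$ be the largest distance from its root $o$. *Expanding* a vertex reveals its edges and neighbors. The *frontier* $F$ consists of the vertices that are known but not expanded, and initially $F=\{o\}$.

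The coordinator keeps $k$ targets on $F$, with repetition allowed. In each round, an adversary who sees the whole history expands a vertex that holds a target. The coordinator then relocates targets so that all of them lie in the new frontier. The game ends when $F$ is empty. Its *cost* is the total distance traveled by the targets.

We write $d$ for distance in the revealed part of $\Gamma$, and measure the cost with $d$. These distances can only decrease during the game.

## III. Coordinated Exploration Algorithms

We first explain how a strategy for the target game controls the agents.

Let $\Gamma$ have a vertex for each state $s$, a vertex for each pair $(s,a)$, and $U$ leaves $(s,a,1),\dots,(s,a,U)$ for each pair. Join $s$ to its pairs and to their leaves, and join the two pairs at the ends of each edge of $G$. With $o=s_0$,

$$N\le3Um,\qquad \Delta\le4D,\tag{2}$$

and $\Gamma$ is a tree whenever $G$ is.

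An agent on $s$, $(s,a)$, or $(s,a,i)$ is physically in state $s$. To move from $s$ to $(s,a)$ or $(s,a,i)$, it traverses edge $a$ and traverses it back. The reverse moves need no action. To move between the two ends of an edge, it traverses that edge once. An agent standing on a vertex of $\Gamma$ therefore knows the neighbors of that vertex.

A traversal uses a stack, which initially holds the desired edge. The agent always chooses the top edge. It pops that edge on crossing it, and it pushes any other edge that it crosses by accident. The traversal ends when the stack is empty.

Each agent owns one target. At the start, and whenever it finishes a move, the agent proceeds as follows. As long as it stands on its own target, that vertex is expanded and the coordinator relocates targets. The agent then begins one move along a shortest known path to its target. Agents that are ready at the same time are handled in a fixed order.

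**Trees.** Set

$$B=20\lceil\ln(k+1)\rceil,\qquad\theta=B^{-2},\qquad\tau=B^{-3},$$

and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=1+\theta\ln(1+t/B)$. On $[0,k]$,

$$1\le\varphi'\le1+\frac1{20B},\qquad 0<\varphi''\le\tau.\tag{3}$$

The vertices allowed to hold targets are called *sites*. Between rounds, the sites are the frontier vertices. When a vertex $w$ is expanded, its children become sites, and $w$ remains a site until a growing toll $\nu$ has driven its targets away.

Attach to each site a private imaginary path of $B$ edges, called its *stalk*. The *route* of a site is its path from $o$ followed by its stalk. The routes of distinct sites $u,u'$ differ in $d(u,u')+2B$ edges.

An *allocation* $x$ assigns real amounts $x_u\ge0$, with sum $k$, to the sites. The load $x(f)$ of an edge $f$ is the total amount whose route uses $f$. Define the potential and the price of a site by

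$$\Phi(x)=\sum_f\varphi(x(f))+\nu x_w,\qquad \mu_x(u)=\sum_{f\in\text{route}(u)}\varphi'(x(f))+\nu\,\mathbf 1\{u=w\}.$$

The toll terms are absent between rounds. Let $n$ be the integer allocation that counts the targets. We call $n$ *stable* if

$$\mu_n(u)-\mu_n(u')\le\tau\,\big(d(u,u')+2B\big)\quad\text{for all sites }u\ne u'\text{ with }n_u\ge1.\tag{4}$$

> **Algorithm 1: Response to the expansion of $w$ in a tree**
>
> 1. Make the children of $w$ sites. If $w$ is the only site, the game is over.
> 2. Set $\nu\leftarrow0$.
> 3. While $n_w>0$:
>    - (*Raise*) Set $\nu\leftarrow\nu+\theta$.
>    - (*Transfer*) While some $u,u'$ violate (4), move one target from $u$ to $u'$.
> 4. Remove $w$ from the sites.

**General graphs.** Fix an integer $L\ge\max\{4,\ln N\}$, and set

$$\epsilon=1/L,\qquad b=L^3,\qquad q_j=b^j.$$

For a known vertex $z$, let $\rho(z)=d(z,F)$. This equals the true distance from $z$ to the set of all unexpanded vertices, because a shortest path to that set uses only revealed edges. Thus $\rho$ is nondecreasing in time and 1-Lipschitz for the true distance.

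The *discovery tree* attaches each vertex to the vertex whose expansion revealed it. When $u$ becomes known, it receives a center $c_j(u)$ for each level $j\ge0$. This is an existing level-$j$ center at distance less than $q_j$ in the discovery tree, if there is one. Otherwise $u$ becomes a level-$j$ center and $c_j(u)=u$.

For a level-$(j-1)$ center $c$ and $1\le i\le b+1$, the *milestone* $(c,i)$ is *pending* while $\rho(c)<i\,q_{j-1}$. Each agent runs Algorithm 2 on the shared map with its own random choices.

> **Algorithm 2: Target selection by one agent in a general graph**
>
> Until the game ends, call Push$(j,o)$ with the largest $j$ such that $q_j\le\max\{1,\rho(o)\}$.
>
> **Push$(j,z)$:**
>
> 1. Fix $X=\{u\in F: d(z,u)<\rho(z)+q_j\}$.
> 2. If $j=0$, then while $X$ contains an unexpanded vertex:
>    - Draw one uniformly and make it the agent's target.
>    - Wait until it is expanded.
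> 3. If $j\ge1$, then while some milestone $(c,i)$ with $c\in c_{j-1}(X)$ is pending:
>    - Draw one such pending milestone with probability proportional to $(1-\epsilon)^i$.
>    - Call Push$(j-1,c)$ repeatedly until that milestone is no longer pending.

At the start of a call, $X$ is nonempty and all milestones of its centers are pending. Hence every call sets a target, and each agent has a target in $F$ until the game ends. Algorithm 1 needs to know only $k$. Algorithm 2 needs only an upper bound on $N$.

## IV. Analysis of the Algorithms

We bound the cost of each algorithm in the target game, and then convert cost into exploration time.

**Theorem 1 (*Cost on trees*).** On every tree and against every adversary, the cost of Algorithm 1 is at most

$$12B^3k\Delta+20B^4N.$$

The proof rests on Lemmas 1–3. Let $\Phi^*$ be the minimum of $\Phi$ over all allocations, for the current sites and toll. Since $\Phi$ is convex with gradient $\mu_x$, an allocation is a minimizer exactly when every site that it uses has the lowest price.

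**Lemma 1 (*Descent and stability*).**

(i) A transfer from $u$ to $u'$ lowers $\Phi(n)$ by at least $\frac\tau2(d(u,u')+2B)$.

(ii) Adding the children of $w$ as sites, at zero toll, leaves $\Phi^*$ unchanged and keeps a stable allocation stable.

Consequently, each transfer loop terminates, and $n$ is stable just before every expansion and every raise.

*Proof.* A transfer changes $d(u,u')+2B$ loads by one each. By (3) and Taylor's theorem, the change in $\Phi(n)$ is at most

$$\mu_n(u')-\mu_n(u)+\tfrac\tau2\big(d(u,u')+2B\big).$$

Since (4) is violated, (i) follows.

For (ii), take any allocation $x$ on the old sites and a child $c$ of $w$. By (3),

$$\mu_x(c)-\mu_x(w)=B+1-B\varphi'(x_w)>0.$$

A minimizer therefore remains a minimizer. Also $d(u,c)\ge d(u,w)$ for every old site $u$, so (4) is preserved.

Finally, the initial allocation is stable, and removing an empty site preserves stability. ∎

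For a site $u$ in the subtree of a vertex $v$, let $h_v(u)=d(v,u)+B$. This is the length of the part of its route below $v$.

**Lemma 2 (*Balance and total toll*).**

(i) At all times, any two sites $u,u'$ in the subtree of a vertex $v$ satisfy $h_v(u')\le(1+2/B)\,h_v(u)$.

(ii) Every round terminates, and the raises over the whole game add up to at most $5N$.

*Proof.* Suppose that $n$ is stable, that $z\ne z'$ are sites in the subtree of $v$, that $n_z\ge1$, and that $z'$ carries no toll. The edges above $v$ cancel in (4), so (3) gives

$$(1-\tau)\,h_v(z)+(\text{toll on }z)\le\Big(1+\frac1{20B}+\tau\Big)h_v(z').\tag{5}$$

Since $B\ge20$, this implies $h_v(z)\le(1+1/B)\,h_v(z')$.

(i) The claim is immediate if $u'=v$. Otherwise, let $z$ be the parent of $u'$, and consider the moment just before $z$ was expanded. At that moment $n$ was stable, $n_z\ge1$, and there was no toll.

The vertex $u$ was then unexpanded, so some frontier vertex $z'$ was $u$ or an ancestor of $u$. No frontier vertex is a proper ancestor of another. Hence $z'$ is not a proper ancestor of $v$, and so lies in the subtree of $v$. By (5), or trivially if $z'=z$,

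$$h_v(u')=h_v(z)+1\le(1+1/B)\,h_v(u)+1\le(1+2/B)\,h_v(u).$$

(ii) Consider a round, other than the last, in which $w$ is expanded. Let $v$ be the lowest vertex on the path from $w$ to $o$ whose subtree contains a site $z'\ne w$, and let $y=d(v,w)$. Just before any raise, (5) and part (i) give

$$\nu\le\frac3B\,h_v(w)=3+\frac{3y}{B}.$$

The round therefore ends with toll at most $y+4$.

After this round, the $y$ vertices on the path from $w$ to $v$, excluding $v$, never again have a site in their subtrees. The numbers $y$ thus sum to at most $N$ over the game. There are $N$ rounds, which gives the total $5N$. ∎

The next lemma is the central estimate. If $n$ crowds $w$ much more than the minimizer does, stability forces it to crowd the neighboring branches almost as much. The excess then persists up to the root, where both allocations have the same total.

**Lemma 3 (*Comparison with the fractional minimizer*).** Let $n$ be the allocation just before a raise, and let $x$ minimize $\Phi$ just after that raise. Then $n_w\le3x_w+2B$.

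*Proof.* It suffices to show that $n_w+B\le e\,(x_w+B)$. Suppose otherwise.

Let $w=v_0,v_1,\dots,v_h=o$ be the path to the root. Write $n^{(i)}$ and $x^{(i)}$ for the total amounts in the subtree of $v_i$, and set $n^{(-1)}=n_w$ and $x^{(-1)}=x_w$. With $\beta=5/B\le1/4$, define

$$\kappa_i=1-\beta\ln\big(1+x^{(i)}/B\big).$$

These numbers are nonincreasing in $i$ and lie in $[3/4,1]$, by the choice of $B$. We prove by induction that

$$n^{(i)}+B\ge e^{\kappa_i}\big(x^{(i)}+B\big),\qquad i=-1,0,\dots,h.\tag{6}$$

For $i=h$, this is a contradiction, because $n^{(h)}=x^{(h)}=k$.

The case $i=-1$ follows from our supposition. Let $i\ge0$, and assume (6) for all smaller indices. If $x^{(i)}=x^{(i-1)}$, then (6) follows from $n^{(i)}\ge n^{(i-1)}$. Otherwise, put

$$r=\frac{n^{(i)}-n^{(i-1)}}{x^{(i)}-x^{(i-1)}}.$$

This is the ratio of the two allocations on the branches that leave the route of $w$ at $v_i$.

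By averaging, the first edge $f$ of one such branch has $x(f)>0$ and $n(f)\le r\,x(f)$. Repeating this choice downward leads to a site $u\ne w$ with $x_u>0$, such that $n(f)\le r\,x(f)$ on every edge of its route below $v_i$.

Let $P$ and $P'$ be the parts below $v_i$ of the routes of $w$ and $u$. Denote their lengths by $y$ and $y'$. Then $y\ge B$, and Lemma 2 gives $y'\le(1+2/B)y$. Define

$$g(f)=\ln\frac{n(f)+B}{x(f)+B},\qquad\text{so that}\qquad \varphi'(n(f))-\varphi'(x(f))=\theta g(f).$$

The induction hypothesis gives $g\ge\kappa_{i-1}$ on $P$. The choice of $u$ gives $g\le\ln^+r$ on $P'$, where $\ln^+r=\ln\max\{r,1\}$.

Let $\nu$ be the toll before the raise. Since $n$ is stable with $n_w\ge1$, and $x$ is a minimizer with $x_u>0$,

$$\nu+\sum_{P}\varphi'(n(f))-\sum_{P'}\varphi'(n(f))\le\tau(y+y'),$$

$$\nu+\theta+\sum_{P}\varphi'(x(f))-\sum_{P'}\varphi'(x(f))\ge0.$$

Subtracting and dividing by $\theta$ yields

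$$\kappa_{i-1}\,y-y'\ln^+r\le\frac{y+y'}B+1.$$

Using $1\le y/B$ and $y'\le(1+2/B)y$, we obtain

$$\ln^+r\ge\frac{\kappa_{i-1}-2/B}{1+2/B}-\frac1B\ge\kappa_{i-1}-\beta>0.$$

Hence $r\ge e^{\kappa_{i-1}-\beta}\ge(1-\beta)e^{\kappa_{i-1}}$.

The right side of (6) equals $\psi(x^{(i)})$, where $\psi(t)=eB^\beta(t+B)^{1-\beta}$. This function is concave, and $\psi'(x^{(i-1)})=(1-\beta)e^{\kappa_{i-1}}\le r$. Therefore

$$n^{(i)}+B\ge\psi(x^{(i-1)})+r\,\big(x^{(i)}-x^{(i-1)}\big)\ge\psi(x^{(i)}),$$

which completes the induction. ∎

***Proof of Theorem 1.*** The value $\Phi^*$ never decreases. Adding children leaves it unchanged by Lemma 1, and removing a site can only increase it. A raise increases it by at least $\theta x_w$, where $x$ is the minimizer after the raise, because the potential of $x$ before the raise was smaller by exactly $\theta x_w$.

Initially $\Phi^*=B\varphi(k)$. In the last round there is one site, so $\Phi^*\le(\Delta+B)\varphi(k)$. Hence

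$$\sum_{\text{raises}}\theta x_w\le\Delta\varphi(k)\le2k\Delta.$$

The value $\Phi(n)$ changes only through transfers and raises, and a raise adds $\theta n_w$. It starts equal to $\Phi^*$ and is never below $\Phi^*$, so its total decrease is at most its total increase. By Lemmas 1–3,

$$\frac\tau2\cdot\text{cost}\le\sum_{\text{raises}}\theta n_w\le3\cdot2k\Delta+2B\cdot5N.$$

Substituting $\tau=B^{-3}$ proves the theorem. ∎

In a graph with cycles, the discovery tree can be much deeper than $\Delta$, so applying Theorem 1 to it is not enough. Algorithm 2 uses that tree only to choose centers and measures progress by the true distances $\rho$.

**Theorem 2 (*Cost on general graphs*).** On every graph and against every adversary, with probability at least $1-e^{-L}$, the cost of Algorithm 2 is

$$O\big(L^7k\Delta+L^{14}N\big),$$

with an absolute implied constant.

The proof rests on Lemmas 4 and 5. Only levels with $q_j\le\Delta\le e^L$ are used, so there are at most $L$ levels. Let $K_j$ be the number of level-$j$ calls started by all agents. Let $r_j$ be the number of draws made directly by these calls.

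**Lemma 4 (*Progress and locality*).**

(i) A completed call Push$(j,z)$ increases $\rho(z)$ by at least $q_j$.

(ii) The cost is at most $4b\,r_0+4b^2\sum_jq_jK_j$.

*Proof.* (i) At the end of the call, every $u\in X$ has $\rho(u)\ge q_j$. For $j=0$, this holds because $u$ has been expanded. For $j\ge1$,

$$\rho(u)\ge\rho(c_{j-1}(u))-q_{j-1}\ge b\,q_{j-1}.$$

Let $\rho_0$ be the value of $\rho(z)$ at the start. Suppose that some vertex $v$, still unexpanded at the end, has true distance less than $\rho_0+q_j$ from $z$. On a shortest path from $z$ to $v$, let $u$ be the first vertex that was unexpanded at the start.

The path up to $u$ was already revealed at the start, so $u\in X$. That part has length at least $\rho_0$, so $u$ has distance less than $q_j$ from $v$. This contradicts $\rho(u)\ge q_j$.

(ii) Every call Push$(j,z)$ starts with $\rho(z)<(b+1)q_j$, so $X$ lies within distance $(b+2)q_j$ of $z$. We claim that all targets set during the call lie within distance $2q_{j+1}$ of $z$. This is clear for $j=0$. For $j\ge1$, induction bounds the distance by

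$$(b+2)q_j+q_{j-1}+2q_j\le2q_{j+1}.$$

Consider two consecutive targets of one agent. If they belong to the same level-0 call, their distance is at most $4b$.

Otherwise, charge their distance to the outermost call started between them, and let $j$ be its level. If that call has a parent, both targets belong to the parent, so their distance is at most $4q_{j+2}$. If it has no parent, both targets lie within $2q_{j+1}$ of $o$, since the levels of an agent's top-level calls do not decrease. Each call is charged at most once. ∎

It remains to count calls. The adversary sees the random choices, but it can influence the number of draws at one level only through the order in which that level's milestones are completed. At coarse levels there are few such orders.

**Lemma 5 (*Number of subcalls*).** With probability at least $1-e^{-L}$, we have $r_0=O(LK_0+L^2N)$, and for every level $j\ge1$ that is used, the total number of subcalls started by level-$j$ calls is at most

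$$\big(1+O(1/L)\big)\,b\,K_j+O\big(L^6N/q_{j-1}\big).\tag{7}$$

*Proof.* We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $a$ with probability at most $1/a$. Draws made after the same expansion are ordered by agent.

*Counting items.* Call the objects drawn at level $j$ *items*. At level 0, they are vertices, have weight one, and are pending until expanded. There are $M_0=N$ of them.

At level $j\ge1$, the items are milestones, with weights $(1-\epsilon)^i$. The level-$(j-1)$ centers are at least $q_{j-1}$ apart in the discovery tree. A closed walk of length less than $2N$ visits them all, and $q_{j-1}\le N$, so there are at most $2N/q_{j-1}$ centers. Naming vertices and centers by order of appearance, we can name the items from a fixed list of size

$$M_j=(b+1)\lfloor2N/q_{j-1}\rfloor.$$

At every level, $\ln(M_j!)=O(LM_j)$.

*Bounding the number of draws.* Fix a level $j$ and an ordering $\sigma$ of its list. For a draw, let $Q$ be the probability that this draw's distribution gives to the items strictly after the drawn item in $\sigma$. Set $Y^\sigma=\min\{L,-\ln Q\}$.

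Given the past, $Q$ is stochastically at most a uniform variable on $[0,1]$. Indeed, adding to $Q$ an independent uniform fraction of the drawn item's probability gives exactly a uniform variable. Thus, for a standard exponential variable $\xi$,

$$\mathbb E\big[e^{-\epsilon Y^\sigma}\mid\text{past}\big]\le\mathbb E\,e^{-\epsilon\min\{L,\xi\}}\le1-\epsilon(1-e^{-L})+\epsilon^2\le e^{-\epsilon+2\epsilon^2}.$$

Apply Ville's inequality and take a union bound over $\sigma$. With probability at least $1-e^{-2L}$, every ordering satisfies

$$(1-2\epsilon)\,r_j\le\sum_{\text{draws}}Y^\sigma+L\big(2L+\ln(M_j!)\big).\tag{8}$$

Now let $\sigma$ be the order in which the items actually cease to be pending. Break ties and place unused names arbitrarily.

Consider one call, and let $Z$ be the total weight of its pending items at a draw. By its next draw, the drawn item and all earlier items in $\sigma$ have ceased to be pending. The remaining weight is therefore at most $QZ$. Hence the values $Y^\sigma$ of all draws but the last sum to at most $\ln(Z_{\rm first}/Z_{\rm last})$. The last draw contributes at most $L$.

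At level 0, the total for one call is at most $\ln N+L\le2L$. At level $j\ge1$, we have $Z_{\rm first}\le NL\le e^{2L}$ and $Z_{\rm last}\ge(1-\epsilon)^{b+1}$. The total for one call is then at most

$$3L+(b+1)(\epsilon+\epsilon^2)\le L^2+5L.$$

Substitution in (8) gives the claimed bound on $r_0$, and

$$(1-2/L)\,r_j\le(L^2+5L)K_j+O(L^2M_j),\qquad j\ge1.\tag{9}$$

*Bounding the subcalls per draw.* When $(c,i)$ is drawn, let $J$ be the number of pending milestones $(c,i')$ with $i'\le i$. By Lemma 4(i), this draw causes at most $J$ subcalls.

Given the past and $c$, the variable $J$ is geometric with parameter $\epsilon$, conditioned not to exceed a cap. Hence $\epsilon(J-1)$ is stochastically at most $\xi$, and

$$\mathbb E\big[e^{\epsilon^2J}\mid\text{past}\big]\le\frac{e^{\epsilon^2}}{1-\epsilon}\le e^{\epsilon+2\epsilon^2}.$$

By Ville's inequality, with probability at least $1-e^{-2L}$,

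$$\sum_{\text{draws}}J\le(L+2)\,r_j+2L^3.\tag{10}$$

Combining (9) and (10), with $b=L^3$, gives (7). The total failure probability over all levels is at most $2Le^{-2L}\le e^{-L}$. ∎

***Proof of Theorem 2.*** Let $t_j$ count the top-level calls of level $j$. Until the game ends, $\rho(o)\le\Delta$. By Lemma 4(i), the numbers $q_j$ of one agent's top-level calls, excluding its last call, sum to at most $\Delta$. The last call contributes at most $\Delta$. Thus $\sum_jq_jt_j\le2k\Delta$.

On the event of Lemma 5,

$$q_{j-1}K_{j-1}\le\big(1+O(1/L)\big)\,q_jK_j+q_{j-1}t_{j-1}+O(L^6N).$$

At the highest level used, $K_j=t_j$. There are at most $L$ levels, so the factors $1+O(1/L)$ multiply to a constant. Therefore $q_jK_j=O(k\Delta+L^7N)$ for every $j$.

Lemma 4(ii), with $b^2=L^6$ and the bound on $r_0$, now gives the result. ∎

We finally return to the MDP.

**Theorem 3 (*Length of the exploration epoch*).** Assume (A1) and (A2), and let $\delta\in(0,1)$. If $G$ is a tree, then with probability at least $1-\delta$, Algorithm 1 attains

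$$\mathbf T=O\!\left(\frac1p\Big(\frac{Um}k\log^4(2k)+D\log^3(2k)\Big)+\frac{\log(2/\delta)}{p^2k}\right).$$

For any $G$, with probability at least $1-\delta$, Algorithm 2 with $L=\max\{4,\lceil\ln(3Um/\delta)\rceil\}$ attains

$$\mathbf T=O\!\left(\frac1p\Big(\frac{Um}kL^{14}+DL^7\Big)+\frac{\log(2/\delta)}{p^2k}\right).$$

When $p=1$, the last term can be omitted from both bounds, and the first bound holds with certainty.

*Proof.* The expansions made in Section III form a legal play of the target game. When the game ends, every leaf $(s,a,i)$ has been entered, so the quota has been met.

Let $C$ be the cost bound of Theorem 1 or 2, evaluated using (2). The cost exceeds $C$ with probability at most $\delta/2$, and never does so under Algorithm 1.

Regard each agent as located at the endpoint of its current move in $\Gamma$, and sum the distances from the agents to their targets. This sum starts at zero and is nonnegative. It drops by one whenever a move begins, and it rises by at most the cost of each relocation. Hence the number of moves begun is at most the cost, and the number of traversals begun is at most twice the cost.

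Until the game ends, every agent spends every step on a traversal. A step changes its stack height by an amount in $[-1,1]$ with conditional mean at most $-p$, by (A2). After the game ends, define these changes to be $-1$.

Suppose that the cost is at most $C$ and that the game is unfinished after $t$ steps. Each stack starts at height one and never becomes negative, so the $kt$ changes sum to at least $-2C$. If $t\ge4C/(pk)$, the Azuma–Hoeffding inequality bounds the probability of this event by $\exp(-p^2kt/8)$. Choosing

$$t=\left\lceil\max\left\{\frac{4C}{pk},\;\frac{8\ln(2/\delta)}{p^2k}\right\}\right\rceil$$

proves both bounds. If $p=1$, every change equals $-1$, so the game is finished as soon as $kt>2C$. ∎

**Remark 1 (*Competitive ratios*).** Take $p=U=1$. A team with a map needs at least $\max\{m/(2k),D\}$ steps to cross every edge. Theorem 3 therefore gives the competitive ratio $O(\log^4k)$ on trees for $k\ge2$. On arbitrary graphs, it gives $O(\log^{14}m)$ with probability at least $1-1/m$. Returning to $s_0$ adds at most $D$ steps.

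**Remark 2 (*Use in DSEE*).** The first $U$ outcomes of a state-action pair are independent draws from its reward and transition law, whichever rule decides when the pair is tried. The confidence bounds in [2, Lemmas 1–3] therefore apply to them. Given upper bounds on $m$ and $D$ and a lower bound on $p$, Theorem 3 provides an epoch length that can be announced in advance. That length involves neither the stationary distribution nor the mixing time of the uniform policy.

## V. Conclusions

We gave two rules for coordinating a team during an exploration epoch in an unknown reversible environment. For fixed $p$, both attain the lower bound (1) up to a polylogarithmic factor, so the speedup remains nearly linear until travel time dominates. On trees, the factor depends only on the team size. Together with [7], this shows that the deterministic competitive ratio of collective tree exploration is $(\log k)^{\Theta(1)}$.

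The rules use a shared map, and we have not optimized their constants or exponents. It remains open whether the factor on general graphs can be made polylogarithmic in $k$ alone, and whether local communication suffices.
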